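# A Short Proof of Consistency and Asymptotic Optimality in Pseudo-Bayesian Classified Mixed Model Prediction

Claude

*Autonomous unpublished manuscript*

Ma and Jiang (2023) showed that maximum pseudo-posterior matching identifies the class of a new subject consistently, and is asymptotically optimal, for any working prior that meets mild conditions. We give a short, self-contained proof. Comparing the pseudo-posterior at its mode with its value at the true class shows that the procedure is an approximate nearest-neighbor rule. One union bound then gives consistency, whether the number of classes is bounded or growing. The argument needs weaker conditions than the original theorem, and its condition on the number of classes cannot be improved. The same comparison also gives consistency and asymptotic optimality of the predicted mixed effect.

Key Words. Asymptotic optimality, basic inequality, class matching, consistency, nearest neighbor, nested-error regression, pseudo-prior

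## 1 Introduction

Classified mixed model prediction (CMMP; Jiang *et al.* 2018) assigns a new subject to a class of the training data and borrows the predicted random effect of that class. The original procedure predicts consistently as the number of classes grows, but it need not find the correct class. Ma and Jiang (2023), hereafter MJ, introduced maximum pseudo-posterior matching (MPPM) to remedy this. Their main result is the consistency and asymptotic optimality of MPPM. This is their Theorem 4 for a growing number of classes, and their Theorems 1 and 2 for a bounded number.

MJ describe their proof as bounding log-ratios of selection probabilities and bounding from below the distances between different random effects. They do this first for a bounded number of classes, and again with finer estimates for a growing number. We know of no other proof. The details are in their supplementary material, which was not available to us, so our comparison rests on that description. Theorem and equation numbers refer to their manuscript. None of their results is assumed below.

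The training data and the new data follow the nested-error regression model

$$
y_{ij}=x_{ij}'\beta+\alpha_i+\epsilon_{ij}\quad(1\le i\le m,\ 1\le j\le k_i),\qquad
y_{{\rm n}j}=x_{{\rm n}j}'\beta+\alpha_\gamma+\epsilon_{{\rm n}j}\quad(1\le j\le k_{\rm n}). \tag{1}
$$

The covariates are nonrandom, and $\sigma^2,\tau^2>0$ are fixed. The effects $\alpha_i\sim N(0,\sigma^2)$, the $N(0,\tau^2)$ errors and the class index $\gamma\in\{1,\dots,m\}$ are mutually independent. The distribution of $\gamma$ is arbitrary and may be degenerate. We write $y$ for all the responses, and a bar for an average within a group.

Let $\hat f(y|i)$ be the normal density of $y$ given $\gamma=i$, evaluated at estimators $\hat\beta,\hat\sigma^2,\hat\tau^2$. For a working prior $\pi=(\pi_1,\dots,\pi_m)$, the MPPM is

$$
\hat\gamma=\hat\gamma_\pi={\rm argmax}_{1\le i\le m}\ \pi_i\hat f(y|i). \tag{2}
$$

Its benchmark is the Bayes matcher $\gamma^*={\rm argmax}_i\,{\rm P}(\gamma=i|y)$, computed under the true model. Ties go to the lowest index. Put

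$$
r_i=\bar y_i-\bar x_i'\hat\beta,\qquad r_{\rm n}=\bar y_{\rm n}-\bar x_{\rm n}'\hat\beta,\qquad w_i=\frac{k_i\hat\sigma^2}{\hat\tau^2+k_i\hat\sigma^2}.
$$

The mixed effect $\theta=x_{\rm n}'\beta+\alpha_\gamma$ is predicted by $\hat\theta_\pi=x_{\rm n}'\hat\beta+w_{\hat\gamma}r_{\hat\gamma}$.

We do not show that the true class beats each competitor. We show that the selected class, whichever it is, has a residual mean within $o_{\rm P}(1/m)$ of that of the new data. A wrong class is unlikely to come so close. No expansion of the joint likelihood, tail inequality, or bound on the smallest gap between random effects is needed.

**Note.** The tools are standard. Comparing a criterion at its optimizer with its value at the truth is the "basic inequality" of M-estimation (e.g., van de Geer 2000). The union bound is the usual first-moment argument for matching. The resulting threshold, a noise variance of $o(m^{-2})$, also appears in one-dimensional geometric planted matching (Kunisky and Niles-Weed 2021, Theorem 1.1). The short step from consistency to asymptotic optimality is MJ's, and we prove it again for completeness.

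Section 2 contains the whole proof of the main theorem. Section 3 treats prediction, and Section 4 concludes. The proof of a lower bound, which the main theorem does not use, is in the Supplementary Material at the end.

## 2 Consistency and asymptotic optimality of MPPM

Unless stated otherwise, we assume that the means $\bar x_i,\bar x_{\rm n}$ are uniformly bounded and that, for some positive constants $a,A,b$,

$$
a\le\hat\sigma^2,\hat\tau^2\le A,\qquad \frac1{k_i}+\frac1{k_{\rm n}}\le\frac1{bk_{\rm n}}\quad(1\le i\le m). \tag{3}
$$

All of this is assumed in MJ's Theorems 1, 2 and 4. In particular, the last inequality is their condition (13), $k_i/(k_i+k_{\rm n})\ge b$. The letter $C$ denotes a constant, free of the sample sizes and of $\pi$, that may change from line to line.

### 2.1 A nearest-neighbor inequality

Define

$$
u_i=\alpha_i+\bar\epsilon_i,\qquad u_{\rm n}=\alpha_\gamma+\bar\epsilon_{\rm n},\qquad d_i=u_i-u_{\rm n},\qquad z_i=w_ir_i-r_{\rm n}.
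$$

Thus $d_i$ is the difference between the residual means of class $i$ and the new data at the true $\beta$, and $z_i$ is its fitted version. The influence of $\hat\beta$ and of the working prior is measured by

$$
D=\max_i|(\bar x_i-\bar x_{\rm n})'(\hat\beta-\beta)|,\qquad L_j=\max_i\log(\pi_i/\pi_j)\ge0.
$$

**Lemma 1 (MPPM selects a near neighbor).** For every data set and every $j$ with $\pi_j>0$,

$$
|z_{\hat\gamma}|+|d_{\hat\gamma}|\le CR_j,\qquad\text{where}\quad R_j=|d_j|+D+\frac{|r_{\rm n}|}{k_{\rm n}}+\sqrt{\frac{1+L_j}{k_{\rm n}}}
$$

and $C$ depends only on $a,A,b$.

*Proof:* To compute $\hat f(y|i)$, take model (1) with $\gamma=i$ and with the parameters held fixed at their estimated values. In that model, $\alpha_i$ given the training data is $N(w_ir_i,\,w_i\hat\tau^2/k_i)$. Hence $r_{\rm n}$ given the training data is $N(w_ir_i,v_i)$, where $v_i=\hat\tau^2(w_i/k_i+1/k_{\rm n})$. The deviations of the new residuals from their mean $r_{\rm n}$ are independent of the pair (training data, $r_{\rm n}$). Neither their law nor that of the training data involves $i$. Therefore, as a function of $i$,

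$$
\hat f(y|i)\ \propto\ v_i^{-1/2}\exp\{-z_i^2/(2v_i)\}.
$$

The inequality $\pi_{\hat\gamma}\hat f(y|\hat\gamma)\ge\pi_j\hat f(y|j)$ now gives

$$
z_{\hat\gamma}^2/v_{\hat\gamma}\le z_j^2/v_j+\log(v_j/v_{\hat\gamma})+2L_j.
$$

By (3), every $v_i$ lies between $\hat\tau^2/k_{\rm n}$ and $\hat\tau^2/(bk_{\rm n})$. Multiplying by $v_{\hat\gamma}$, we get

$$
z_{\hat\gamma}^2\le\frac{z_j^2}{b}+\frac{A\{\log(1/b)+2L_j\}}{bk_{\rm n}}. \tag{4}
$$

To pass between $z_i$ and $d_i$, note that $d_i=r_i-r_{\rm n}+(\bar x_i-\bar x_{\rm n})'(\hat\beta-\beta)$ and $1/w_i=1+\hat\tau^2/(k_i\hat\sigma^2)\in[1,1+A/a]$. Thus, for every $i$,

$$
\left|d_i-\frac{z_i}{w_i}\right|=\left|(\bar x_i-\bar x_{\rm n})'(\hat\beta-\beta)+\frac{\hat\tau^2r_{\rm n}}{k_i\hat\sigma^2}\right|\le D+\frac{A|r_{\rm n}|}{abk_{\rm n}}. \tag{5}
$$

By (5) with $i=j$, we have $|z_j|\le CR_j$. Then (4) gives $|z_{\hat\gamma}|\le CR_j$, and (5) with $i=\hat\gamma$ gives $|d_{\hat\gamma}|\le CR_j$. □

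### 2.2 The main theorem

Limits are taken along a sequence of sample sizes, indexed by $N$, in which $m$ may or may not be bounded.

**Theorem 1 (Consistency and asymptotic optimality of MPPM).** Suppose that

$$
m^2(1+L_\gamma)/k_{\rm n}\xrightarrow{\rm P}0,\qquad m(\hat\beta-\beta)\xrightarrow{\rm P}0. \tag{6}
$$

(I) We have ${\rm P}(\hat\gamma=\gamma)\to1$ and ${\rm P}(\hat\gamma=\gamma^*)\to1$.

(II) For any class matcher $\check\gamma$, and any positive sequence $a_N$ with $a_N\{{\rm P}(\hat\gamma\ne\gamma)\wedge{\rm P}(\hat\gamma\ne\gamma^*)\}\to0$,

$$
\limsup a_N{\rm P}(\hat\gamma\ne\gamma)\le\limsup a_N{\rm P}(\check\gamma\ne\gamma).
$$

*Proof:* Since $d_\gamma=\bar\epsilon_\gamma-\bar\epsilon_{\rm n}$, (3) gives ${\rm E}(d_\gamma^2)\le\tau^2/(bk_{\rm n})$. Also $D\le C|\hat\beta-\beta|$ and $r_{\rm n}=u_{\rm n}-\bar x_{\rm n}'(\hat\beta-\beta)=O_{\rm P}(1)$. Hence (6) implies $mR_\gamma\xrightarrow{\rm P}0$. By Lemma 1 with $j=\gamma$, we get $md_{\hat\gamma}\xrightarrow{\rm P}0$.

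Given $\gamma$, each $d_i$ with $i\ne\gamma$ is normal with variance at least $2\sigma^2$, so its density is at most $1/(2\sigma)$. Thus, for every $t>0$,

$$
{\rm P}(\hat\gamma\ne\gamma)\le{\rm P}(|d_{\hat\gamma}|>t/m)+{\rm P}(|d_i|\le t/m\text{ for some }i\ne\gamma)\le o(1)+t/\sigma .
$$

As $t$ is arbitrary, ${\rm P}(\hat\gamma\ne\gamma)\to0$.

For any matcher $\check\gamma$, conditioning on $y$ gives

$$
{\rm P}(\check\gamma=\gamma)\le{\rm E}\{\max_i{\rm P}(\gamma=i|y)\}={\rm P}(\gamma^*=\gamma). \tag{7}
$$

Taking $\check\gamma=\hat\gamma$ shows that ${\rm P}(\gamma^*=\gamma)\to1$, which completes (I).

Finally, if $\hat\gamma\ne\gamma$, then either $\gamma^*\ne\gamma$, or $\hat\gamma$ differs from both $\gamma$ and $\gamma^*$. So, by (7),

$$
{\rm P}(\hat\gamma\ne\gamma)\le{\rm P}(\check\gamma\ne\gamma)+\{{\rm P}(\hat\gamma\ne\gamma)\wedge{\rm P}(\hat\gamma\ne\gamma^*)\}.
$$

Multiplying by $a_N$ and taking upper limits proves (II). □

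### 2.3 The cases of bounded $m$ and $m\to\infty$

We now check that Theorem 1 contains MJ's statements. Write $B=\max_{i,j}|\log(\pi_i/\pi_j)|$ and $k_*=\min_ik_i$.

**Corollary 1 (Theorems 1, 2 and 4 of MJ).** Suppose that one of the following holds:

(i) $m$ is bounded, $k_{\rm n}\to\infty$, $B=O(1)$, and $\hat\beta$ is consistent;

(ii) $m\to\infty$ and, for some $d>2$, we have $m^d/k_{\rm n}\to0$, $B=O(k_{\rm n}/m^d)$ and $m^d(\hat\beta-\beta)\xrightarrow{\rm P}0$.

Then conclusions (I) and (II) hold. Moreover, ${\rm P}(\hat\gamma_\pi=\hat\gamma_{\pi'})\to1$ when $\pi'$ is the uniform distribution or the true distribution of $\gamma$.

*Proof:* Since $L_\gamma\le B$, either set of conditions implies (6). Condition (6) also holds for $\pi'$. For the uniform distribution, $L_\gamma=0$. For the true distribution, Jensen's inequality gives ${\rm E}(L_\gamma)\le{\rm E}\log(1/\pi'_\gamma)\le\log m$, and $m^2\log m/k_{\rm n}\to0$ under (i) or (ii). So each of these matchers equals $\gamma$ with probability tending to one. □

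Case (i) gives MJ's Theorems 1 and 2; their prior-free matcher $\tilde\gamma_{\rm n}$ is the MPPM with the uniform prior. Case (ii) gives their Theorem 4, which assumes in addition that $d>4$ and $m^{2d}/k_*=O(1)$.

**Note.** The proof of Theorem 1 uses $\hat\beta$ only through $mD\xrightarrow{\rm P}0$ and $r_{\rm n}=O_{\rm P}(1)$. An intercept cancels from $D$, so its estimation error need only be $O_{\rm P}(1)$. This is useful because an intercept is confounded with the average of the $\alpha_i$, whose standard deviation is $\sigma/\sqrt m$.

The requirement $m^2/k_{\rm n}\to0$ in (6) cannot be relaxed for any method of matching.

**Theorem 2 (Necessity of the growth condition).** Let $m\ge2$ and let $\gamma$ be uniform on $\{1,\dots,m\}$. If some matcher satisfies ${\rm P}(\check\gamma\ne\gamma)\to0$, then $m^2/k_{\rm n}\to0$.

See the Supplementary Material for the proof.

## 3 Consistency and asymptotic optimality of $\hat\theta_\pi$

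In this section $x_{\rm n}$ is also bounded. From $w_{\hat\gamma}r_{\hat\gamma}=z_{\hat\gamma}+r_{\rm n}$ we get

$$
\hat\theta_\pi-\theta=z_{\hat\gamma}+\bar\epsilon_{\rm n}+(x_{\rm n}-\bar x_{\rm n})'(\hat\beta-\beta).
$$

Lemma 1 therefore yields, for every $j$ with $\pi_j>0$,

$$
|\hat\theta_\pi-\theta|\le C(R_j+|\bar\epsilon_{\rm n}|+|\hat\beta-\beta|). \tag{8}
$$

This holds whether or not the match is correct. Being deterministic, it also holds in the unmatched case, where $\gamma\notin\{1,\dots,m\}$.

### 3.1 Consistency

**Theorem 3 (Prediction error).** (I) Suppose that $(1+B)/k_{\rm n}\to0$ and $\hat\beta$ is consistent. Then $\hat\theta_\pi-\theta\xrightarrow{\rm P}0$ in the matched case. The same holds in the unmatched case if $m\to\infty$ and $\alpha_\gamma=O_{\rm P}(1)$.

(II) In the matched case,

$$
{\rm E}(\hat\theta_\pi-\theta)^2\le C\{{\rm E}|\hat\beta-\beta|^2+(1+B)/k_{\rm n}\}.
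$$

*Proof:* In the matched case, take $j=\gamma$ in (8). Both claims follow from the bounds $L_\gamma\le B$, $D\le C|\hat\beta-\beta|$, $|r_{\rm n}|\le|u_{\rm n}|+C|\hat\beta-\beta|$, ${\rm E}(u_{\rm n}^2)\le C$ and ${\rm E}(d_\gamma^2+\bar\epsilon_{\rm n}^2)\le C/k_{\rm n}$.

In the unmatched case we still have $u_{\rm n}=O_{\rm P}(1)$, so by (8) it suffices to show that $\min_j|d_j|\xrightarrow{\rm P}0$. Fix $M,t>0$, and cover $[-M,M]$ by finitely many intervals of length $t$. The $u_i$ are independent centered normals with variances in $[\sigma^2,\sigma^2+\tau^2]$. So, with probability tending to one, every interval contains some $u_i$. Hence ${\rm P}(\min_j|d_j|>t)\le{\rm P}(|u_{\rm n}|>M)+o(1)$. Now let $M\to\infty$. □

Part (I) contains MJ's Theorems 5 and 6. It also gives their Theorem 7 when $\alpha_\gamma=O_{\rm P}(1)$, as in their Example 1.

**Note.** MJ state their Theorem 7 under the weaker condition $\alpha_\gamma=O_{\rm P}(\log m)$, which does not suffice. Take $\hat\beta=\beta$ and further independent $N(0,\sigma^2)$ effects $\alpha_{m+1},\alpha_{m+2},\dots$. Let $\gamma$ be the first $i>m$ with $\log m\le\alpha_i\le1+\log m$. Then $\alpha_\gamma$ is $O_{\rm P}(\log m)$ and independent of the training data. But $\hat\theta_\pi-\theta\le\max_{i\le m}|u_i|-\log m$, which tends to $-\infty$ in probability because the maximum is $O_{\rm P}(\sqrt{\log m})$.

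### 3.2 Asymptotic optimality

Return to the matched case, and let

$$
\Lambda={\rm E}\Big[\big(\min_id_i^2\big)\big\{1-\max_j{\rm P}(\gamma=j|y)\big\}\Big].
$$

Here we do not assume the second condition in (3). We keep the covariates bounded, as in MJ's Theorems 5–7, although their Theorem 8 does not repeat that condition.

**Corollary 2 (Theorem 8 of MJ).** Let $m\to\infty$. Suppose that ${\rm E}|\hat\beta-\beta|^2$, $1/k_*$ and $1/k_{\rm n}$ are all $O(m^{-h})$ for some $h>0$, and let $0<b_N=o(m^h)$.

(I) Every predictor $\hat\theta$ satisfies $\liminf b_N{\rm E}(\hat\theta-\theta)^2\ge\liminf b_N\Lambda$.

(II) If also $B/k_{\rm n}=O(m^{-h})$ and $k_{\rm n}/k_*=O(1)$, then $\hat\theta_\pi$ attains equality.

*Proof:* We have $\Lambda\le{\rm E}(d_\gamma^2)\le\tau^2(1/k_*+1/k_{\rm n})=O(m^{-h})$. So $b_N\Lambda\to0$, which gives (I). In (II), the bound on $k_{\rm n}/k_*$ supplies the second condition in (3). Theorem 3(II) then gives $b_N{\rm E}(\hat\theta_\pi-\theta)^2\to0$. □

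MJ's hypotheses imply these. They have the same conditions on $\hat\beta$ and $k_{\rm n}$, with $h>1$, $m^{h+1/2}/k_*=O(1)$ and $b_N=o(m^{(2h-1)/4})$. For (II) they assume, among other things, that $Bm^g/k_{\rm n}\to0$ for some $g>2h+3$, and that $k_{\rm n}/k_*$ decays like a power of $m$. The proof also shows that both limits in their theorem are zero.

## 4 Conclusion and discussion

The asymptotic theory of pseudo-Bayesian CMMP follows from one deterministic inequality, Lemma 1. Prediction is consistent when its right side is $o_{\rm P}(1)$. Matching is consistent when its right side is $o_{\rm P}(1/m)$, since $1/m$ is the scale of the distance to the nearest wrong class. This is why one proof serves both bounded and growing $m$, and why the working prior enters the conditions only through the ratio $L_\gamma/k_{\rm n}$.

The optimality proved here is that defined by MJ. For prediction it compares two limits that both vanish. A comparison of mean squared prediction errors at their exact order would be more informative, and we have not attempted it.

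## Supplementary Material

*Proof of Theorem 2:* Reveal the parameters and $\alpha_1,\dots,\alpha_m$ to the matcher. The posterior probability of $\gamma=i$ is then proportional to $\exp\{-k_{\rm n}(u_{\rm n}-\alpha_i)^2/(2\tau^2)\}$. By the argument for (7), no matcher does better than choosing the $\alpha_i$ nearest to $u_{\rm n}$. That rule fails whenever some $\alpha_i$ with $i\ne\gamma$ lies in $J=(u_{\rm n}-|\bar\epsilon_{\rm n}|,\,u_{\rm n}+|\bar\epsilon_{\rm n}|)$.

The event $\{|\alpha_\gamma|\le1,\ 1\le\sqrt{k_{\rm n}}\,|\bar\epsilon_{\rm n}|\le2\}$ has a probability $q>0$ that depends only on $\sigma$ and $\tau$. On this event, $J$ lies in $[-5,5]$ and has length at least $2/\sqrt{k_{\rm n}}$. Its $N(0,\sigma^2)$ probability is therefore at least $c/\sqrt{k_{\rm n}}$, where $c>0$ depends only on $\sigma$.

Given $(\gamma,\alpha_\gamma,\bar\epsilon_{\rm n})$, the other $m-1$ effects are independent $N(0,\sigma^2)$. Hence

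$$
{\rm P}(\check\gamma\ne\gamma)\ge q\left[1-\exp\{-c(m-1)/\sqrt{k_{\rm n}}\}\right].
$$

If the left side tends to zero, so does $(m-1)/\sqrt{k_{\rm n}}$. Since $m\ge2$, it follows that $m^2/k_{\rm n}\to0$. □
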